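# Prescribing the free cumulants of a Wigner-noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Wigner-noise is a symmetric random matrix with independent centred entries whose variances are bounded but need not be equal. We ask which limiting eigenvalue distributions it can have. We show that the free cumulants $\kappa_4,\kappa_6,\dots$ can be any real sequence of at most exponential growth with $\kappa_4>0$, provided that $\kappa_2$ is large enough. The only other possibility is the zero sequence. The smallest support radius compatible with a given sequence is determined up to an absolute constant. It follows that a block pattern of variances with unequal row sums and sufficiently weak contrast shares its limit law with a continuum of patterns having no block structure. We also describe the first three even moments exactly, and find that the unbalanced complete bipartite pattern is recognized by them, up to equitable refinement.

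*AMS classification:* 60B20; 15B52; 46L54

*Keywords:* Wigner-noise; Blown up matrices; Variance profile; Free cumulants; Inverse spectral problem

## 1. Introduction

A symmetric random matrix with independent entries is usually pictured together with a semicircle. The picture is correct for equal variances, but the noise in a network model seldom has equal variances.

Bolla [5] studied matrices $\mathbf A=\mathbf B+\mathbf W$ in which the skeleton $\mathbf B$ is a *blown up matrix*, constant on the blocks of a partition into $k$ classes, and $\mathbf W$ is a noise of the kind defined below. At most $k$ eigenvalues of $\mathbf A$ protrude, and the others are $O(\sqrt n)$. The limiting distribution of this remaining bulk depends on $\mathbf W$ only, since $\mathbf B$ has bounded rank. Bolla likens the role of $\mathbf W$ to that of white noise, although her definition asks nothing of the variances except an upper bound. This suggests a question: *which spectra can such a noise have?*

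**Definition 1.1.** Following [5], a *Wigner-noise* is a sequence of real symmetric $n\times n$ matrices $\mathbf W_n$ whose entries on and above the diagonal are independent and centred, have uniformly bounded variances, and are either uniformly bounded or Gaussian. A probability measure is a *noise law* if it is the weak limit, in probability, of the empirical eigenvalue distributions of $\mathbf W_n/\sqrt n$ for some Wigner-noise.

The pattern of the variances is described by a kernel.

**Definition 1.2.** A *profile* is a bounded symmetric measurable function $S\ge0$ on $\Omega\times\Omega$, where $(\Omega,\pi)$ is a standard probability space. We write $\mathbb E$ for the integral with respect to $\pi$, and $Sf(x)=\int S(x,y)f(y)\,d\pi(y)$. The *degree function* is $d=S1$, and $S$ is *regular* if $d$ is constant. A *block profile* is constant on the blocks of a finite partition of $\Omega$.

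The answer is best expressed by free cumulants [9]. For a compactly supported law $\mu$, let $r(\mu)=\max\{|x|:x\in\operatorname{supp}\mu\}$ and $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. The free cumulants $\kappa_j(\mu)$ are defined for small $w$ by

$$G_\mu\Big(\frac1w+R_\mu(w)\Big)=w,\qquad R_\mu(w)=\sum_{j\ge1}\kappa_j(\mu)w^{j-1}.$$

They grow at most exponentially and determine $\mu$. The semicircle law $\omega_c$ has $\kappa_2=c\geq 0$ and no other non-zero cumulant. The free convolution $\mu\boxplus\omega_c$ describes the addition of independent noise of constant variance $c$, and it changes $\kappa_2$ only.

**Definition 1.3.** For real numbers $\kappa_4,\kappa_6,\dots$ let

$$L=\inf\big\{\ell\ge0:\ 0\le\kappa_4\le\ell^2,\ \ |\kappa_{2j}|\le\kappa_4\,\ell^{\,j-2}\ \text{ for all } j\ge3\big\},$$

where $\inf\emptyset=\infty$. We write $L(\mu)$ when the numbers are the free cumulants of $\mu$.

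Thus $L=0$ for the zero sequence. For any other sequence, $L<\infty$ means that $\kappa_4>0$ and that the growth is at most exponential.

The direct problem is well understood. The limit law of a profile is given by a quadratic equation, or by a sum over trees; see Shlyakhtenko [11] and Zhu [12]. Ajanki, Erdős and Krüger [1] proved, under irreducibility and regularity assumptions, that its density has only square root edges and cubic root cusps as singularities. This is a necessary condition on the law. On the inverse side, the preprint [6] classifies the Young diagram shapes of a random matrix that share a limit law. The cospectral graphons of [7] concern the protruding eigenvalues rather than the bulk. We know of no earlier theorem that constructs a profile from an essentially arbitrary sequence of cumulants.

In Section 2 we prove that every noise law satisfies $L(\mu)\le42\,r(\mu)^2$. In Section 3 we prove a converse: every sequence with $L<\infty$ occurs, together with any $\kappa_2\ge120L$. The profile is explicit. Its construction combines a new exactly solvable family of kernels with a quantitative form of a theorem of Bercovici and Voiculescu [4].

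Section 4 asks whether the bulk reveals a block structure. For irregular profiles of sufficiently weak contrast it does not. Moreover, after enough constant variance is added, a small fraction of the rows can turn the law of any profile into any compactly supported symmetric law with larger $\kappa_4$. In contrast, an exact description of the first three even moments shows that the complete bipartite pattern can be recognized. We have not tried to optimize the numerical constants.

## 2. Spectral properties of a Wigner-noise

We use Theorems 3.2 and 3.4 of [12], whose Lindeberg condition holds for every Wigner-noise. Suppose that the variance matrices, viewed as step functions on $[0,1]^2$, converge in the cut metric to a profile $S$. Then the eigenvalue distributions of $\mathbf W_n/\sqrt n$ converge to a symmetric law $\mu_S$ with moments

$$m_j:=\int x^{2j}d\mu_S(x)=\sum_{\mathcal T}\int\prod_{uv\in E(\mathcal T)}S(x_u,x_v)\prod_u d\pi(x_u),\tag{2.1}$$

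where $\mathcal T$ runs over the rooted plane trees with $j$ edges. For large $|z|$ we have $G_{\mu_S}(z)=\mathbb E g$, where $g=g(z,\cdot)$ satisfies

$$g\,(z-Sg)=1,\qquad \|g\|_\infty=O(1/|z|).\tag{2.2}$$

**Proposition 2.1.** *The noise laws are exactly the laws $\mu_S$. With $\Delta=\|d\|_\infty$,*

$$\Delta\le r(\mu_S)^2\le4\Delta.\tag{2.3}$$

**Proof.** The variance matrices of a Wigner-noise have a subsequence converging in the cut metric [8], so every noise law is some $\mu_S$. Conversely, represent $S$ on $[0,1]^2$ and use its averages over the cells of the $n\times n$ grid as variances. These converge to $S$ in $L^1$.

The star contributes $\mathbb E d^j$ to (2.1). Each of the at most $4^j$ trees contributes at most $\Delta^j$, as we see by integrating out leaves. Since $m_j^{1/j}\to r(\mu_S)^2$, (2.3) follows. □

The following form of (2.2) gives the cumulants directly.

**Lemma 2.2.** *Let $S$ be a profile. Suppose that for small $\tau>0$ there are a real function $\eta=\eta_\tau\in L^\infty$ and a real number $K=K(\tau)$, both bounded as $\tau\to0$, such that*

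$$\mathbb E\eta=1,\qquad \eta\,\big(1+\tau(K-S\eta)\big)=1.\tag{2.4}$$

*Then $K(\tau)=\sum_{j\ge1}\kappa_{2j}(\mu_S)\tau^{j-1}$ for small $\tau>0$.*

**Proof.** Put $w=\sqrt\tau$, $z=1/w+wK$ and $g=w\eta$. Then $g$ satisfies (2.2). Two solutions $g,g'$ obey $g-g'=gg'\,S(g-g')$, so they coincide for large $z$. Hence $G_{\mu_S}(z)=\mathbb Eg=w$, which says that $R_{\mu_S}(w)=wK(w^2)$. □

We shall also need (2.4) for kernels of either sign. For a bounded symmetric real kernel $H$ put

$$\|H\|_*=\operatorname*{ess\,sup}_x\int|H(x,y)|\,d\pi(y).$$

This bounds the operator norm of $H$ on $L^\infty$ and, by Schur's test, on $L^2$.

**Lemma 2.3.** *Let $\|H\|_*\le D$ with $D>0$, and put $h=H1$ and $v=\operatorname{Var}h$. For complex $|\tau|\le1/(20D)$, equation (2.4) with $H$ in place of $S$ has a solution $(\eta_H,K_H)$ with $\|\eta_H-1\|_\infty\le\frac12$. It is real for real $\tau$, the function $K_H$ is analytic in the open disc, and*

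$$K_H(\tau)=\mathbb Eh+2v\tau+O(\tau^2),\qquad |K_H(\tau)-\mathbb Eh|\le4.2\,v\,|\tau|.\tag{2.5}$$

**Proof.** On the set of complex functions with $\mathbb E\eta=1$ and $\|\eta-1\|_\infty\le\frac12$, consider

$$\Phi(\eta)=1+\tau\eta\,\big(H\eta-\mathbb E[\eta H\eta]\big).$$

We have $\mathbb E\Phi(\eta)=1$ and $\|\Phi(\eta)-1\|_\infty\le\frac32(\frac32+\frac94)D|\tau|<\frac12$, so $\Phi$ maps the set into itself.

In both $L^\infty$ and $L^2$, the maps $\eta\mapsto\eta H\eta$ and $\eta\mapsto\eta\,\mathbb E[\eta H\eta]$ have Lipschitz constants at most $3D$ and $\frac{27}4D$ on this set. Therefore $\Phi$ has Lipschitz constant at most $10D|\tau|\le\frac12$ in both norms. Its fixed point $\eta_H$, with $K_H=\mathbb E[\eta_HH\eta_H]$, solves (2.4). The fixed point is the uniform limit of the iterates $\Phi^m(1)$, which are polynomials in $\tau$ with real coefficients. This proves reality and analyticity.

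Write $\eta_H=1+f$ and $\tilde h=h-\mathbb Eh$. Since $\Phi(1)=1+\tau\tilde h$, the Lipschitz bound gives

$$\|f\|_2\le2|\tau|\sqrt v,\qquad f=\tau\tilde h+O(\tau^2).$$

As $\mathbb Ef=0$, we have $K_H-\mathbb Eh=2\mathbb E[f\tilde h]+\mathbb E[fHf]$. This gives the expansion in (2.5), and also the bound $4v|\tau|+4Dv|\tau|^2\le4.2\,v|\tau|$. □

**Proposition 2.4.** *For every profile $S$ and every real constant $c$,*

$$\kappa_2(\mu_S)=\mathbb Ed,\qquad\kappa_4(\mu_S)=2\operatorname{Var}d,\qquad L(\mu_S)\le42\,\|S-c\|_*.$$

*In particular, $L(\mu_S)\le42\,r(\mu_S)^2$, and $\mu_S$ is a semicircle law if and only if $S$ is regular.*

**Proof.** Let $H=S-c$, and let $D>0$ be any bound for $\|H\|_*$. The pair $(\eta_H,K_H+c)$ solves (2.4) for $S$. Lemma 2.2 and (2.5) give the first two formulas.

Cauchy's estimate for $(K_H-\mathbb Eh)/\tau$ gives, for $j\ge3$,

$$|\kappa_{2j}|\le2.1\,\kappa_4\,(20D)^{j-2}\le\kappa_4\,(42D)^{j-2}.$$

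Also $0\le\kappa_4\le2D^2$. Hence $L(\mu_S)\le42D$. Taking $c=0$ and using (2.3) gives the bound in terms of $r(\mu_S)$. Finally, these estimates show that $\kappa_4=0$ forces all higher cumulants to vanish. □

## 3. Construction of a noise with prescribed cumulants

Bercovici and Voiculescu [4] discovered that small real-analytic perturbations of the $R$-transform of a semicircle law are again $R$-transforms of probability measures. We need this with constants, so we give a proof.

**Lemma 3.1.** *Let $b>0$, and let $c_3,c_4,\dots$ be real numbers with $|c_j|\le b^2(b/10)^{j-2}$. There is an absolutely continuous law on $[-3b,3b]$ with free cumulants $0,b^2,c_3,c_4,\dots$.*

**Proof.** By dilation we may take $b=1$. Put $\varphi(w)=\sum_{j\ge3}c_jw^{j-1}$. On $|w|\le2$,

$$|\varphi'(w)|\le\sum_{i\ge1}(i+1)5^{-i}=\tfrac9{16},$$

and hence $|\varphi(w)|\le\frac9{16}|w|$ and $|\operatorname{Im}\varphi(w)|\le\frac9{16}|\operatorname{Im}w|$. The equation $1/w+w+\varphi(w)=z$ is equivalent to the vanishing of

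$$F_z(w)=1-zw+w^2+w\varphi(w).$$

For $|z|>3$, Rouché's theorem gives exactly one zero $w(z)$ in the unit disc. It is analytic in $z$, real for real $z$, and asymptotic to $1/z$. For large $|z|$ it is the only zero in $|w|\le2$.

Now let $\operatorname{Im}z>0$, and let $U=\{|w|<2,\ \operatorname{Im}w<0\}$. We claim that $F_z$ has no zero on $\partial U$. Indeed, $F_z(0)=1$, and $1/w+w+\varphi(w)$ is real for real $w\ne0$. On the lower semicircle its imaginary part is at most $(\frac34-\frac9{16})\operatorname{Im}w<0$.

The number of zeros in $U$ is therefore independent of $z$. Taking $z=iy$ with $y$ large shows that it is one. This zero $G(z)$ is an analytic map of the upper half-plane into the lower one, and it agrees with $w(z)$ for $|z|>3$. Consequently, $G$ is the Cauchy transform of a probability measure supported in $[-3,3]$. The measure is absolutely continuous because $|G|<2$, and its $R$-transform is $w+\varphi(w)$. □

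Lemma 3.1 applies to a given sequence of cumulants after multiplication by a large factor $1/\varepsilon$. The main step is to undo this multiplication by placing the resulting law on an $\varepsilon$ fraction of the rows. We describe the construction in the generality needed in Section 4.

Let $\alpha_1,\dots,\alpha_q>0$ have sum $\varepsilon<1$, and put $\alpha_0=1-\varepsilon$. Let $H$ be a bounded symmetric real kernel of mean zero on $(\Omega_0,\pi_0)$. Let $\nu_1,\dots,\nu_q$ be centred compactly supported laws on the line, with $R$-transforms $R_1,\dots,R_q$. Form the disjoint union $\Omega$ of $\Omega_0$ and of copies $\Omega_a$ of their supports, with measure $\alpha_0\pi_0+\sum_a\alpha_a\nu_a$. Given real numbers $c,\gamma,\theta_1,\dots,\theta_q$, define a symmetric kernel by

$$S(x,y)=c-\gamma+\begin{cases}\big(H(x,y)+\gamma\big)/\alpha_0,&x,y\in\Omega_0,\\[2pt](2-\varepsilon\theta_a)\,y/\alpha_0,&x\in\Omega_0,\ y\in\Omega_a,\\[2pt]\theta_ax+\theta_{a'}y+\delta_{aa'}(\gamma-x-y)/\alpha_a,&x\in\Omega_a,\ y\in\Omega_{a'},\end{cases}\tag{3.1}$$

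where $1\le a,a'\le q$.

**Proposition 3.2.** *Suppose that the kernel (3.1) is non-negative, and that near $\tau=0$*

$$Q:=\alpha_0K_H+2\sum_{a=1}^q\alpha_aR_a=\sum_{a=1}^q\alpha_a\theta_aR_a.\tag{3.2}$$

*Then $\sum_{j\ge1}\kappa_{2j}(\mu_S)\tau^{j-1}=c+Q(\tau)$. The degree function is $c+H1$ on $\Omega_0$ and $c+x$ on $\Omega_a$.*

**Proof.** For small $\tau>0$ put

$$\eta=\eta_H\ \text{ on }\Omega_0,\qquad\eta(x)=\frac1{1+\tau(R_a(\tau)-x)}\ \text{ on }\Omega_a.$$

By the definition of the $R$-transform, $\int\eta\,d\nu_a=\tau^{-1}G_{\nu_a}(1/\tau+R_a)=1$. Integrating the identity $\eta(1+\tau R_a-\tau x)=1$ then gives $\int x\eta\,d\nu_a=R_a$. Thus $\eta$ has mean one on every class, and the terms containing $\gamma$ cancel in $S\eta$.

On $\Omega_0$, condition (3.2) gives

$$S\eta=c+H\eta_H+\frac1{\alpha_0}\sum_a\alpha_a(2-\varepsilon\theta_a)R_a=c+H\eta_H+\frac{Q-\alpha_0K_H-\varepsilon Q}{\alpha_0}=c+Q+H\eta_H-K_H.$$

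On $\Omega_a$ it gives

$$S\eta=c+(2-\varepsilon\theta_a)x+\varepsilon\theta_ax+Q-x-R_a=c+Q+x-R_a.$$

With $K=c+Q$, the function $K-S\eta$ is therefore $K_H-H\eta_H$ on $\Omega_0$ and $R_a-x$ on $\Omega_a$. So (2.4) holds, and Lemma 2.2 applies. The degrees are obtained by letting $\tau\to0$. □

The parameter $\gamma$ has no effect on the law. Its purpose is to make the entries of order $1/\varepsilon$ non-negative at a cost to $c$ that does not involve this factor.

**Theorem 3.3.** *Let $\kappa_4,\kappa_6,\dots$ be real numbers, and let $L$ be as in Definition 1.3.*

*(a) They are the free cumulants of a noise law if and only if $L<\infty$.*

*(b) If $L<\infty$, every such noise law satisfies $r^2\ge L/42$, and one of them satisfies $r^2\le600L$.*

*(c) If $L<\infty$, any value $\kappa_2\ge120L$ can be prescribed as well. More precisely, let $L>0$ and $10L\le b\le\kappa_2/12$, and put $\varepsilon=\kappa_4/(2b^2)$. Then the law is realized by a profile bounded by $\kappa_2+12b/\varepsilon$. Its degree equals $\kappa_2$ on a set of measure $1-\varepsilon$ and has an absolutely continuous distribution on the rest.*

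**Proof.** The necessity in (a) and the lower bound in (b) follow from Proposition 2.4. If $L=0$, constant profiles give the remaining assertions.

Let $0<L<\infty$, and take $b$ and $\varepsilon$ as in (c). Since $\kappa_4\le L^2$, we have $\varepsilon\le1/200$. The numbers $c_j=\kappa_{2j}/(2\varepsilon)$ satisfy

$$c_2=b^2,\qquad |c_j|\le b^2L^{j-2}\le b^2(b/10)^{j-2}\quad(j\ge3).$$

By Lemma 3.1 they are the free cumulants of a centred absolutely continuous law $\nu_1$ on $[-3b,3b]$.

Use (3.1) with $q=1$, $H=0$, $\theta_1=2$, $c=\kappa_2$ and $\gamma=6b$. Condition (3.2) holds with $Q=2\varepsilon R_1$, and the kernel is

$$S(x,y)=\begin{cases}\kappa_2+6b\varepsilon/(1-\varepsilon),&x,y\in\Omega_0,\\[2pt]\kappa_2-6b+2y,&x\in\Omega_0,\ y\in\Omega_1,\\[2pt]\kappa_2+6b\,(1/\varepsilon-1)-(1/\varepsilon-2)(x+y),&x,y\in\Omega_1.\end{cases}\tag{3.3}$$

The first and third expressions are at least $\kappa_2$, and the second is at least $\kappa_2-12b\ge0$. All three are at most $\kappa_2+12b/\varepsilon$. Proposition 3.2 now gives $\kappa_2(\mu_S)=\kappa_2$ and $\kappa_{2j}(\mu_S)=2\varepsilon c_j=\kappa_{2j}$ for $j\ge2$, together with the stated degrees. This proves (c), and hence (a).

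For $\kappa_2=120L$ and $b=10L$, the degrees are at most $\kappa_2+3b=150L$. By (2.3), $r^2\le600L$. □

**Corollary 3.4.** *Let $\mu$ be symmetric and compactly supported. Then $\mu\boxplus\omega_c$ is a noise law for some $c\ge0$ if and only if $\mu$ is a semicircle law or $\kappa_4(\mu)>0$. In that case every $c\ge120L(\mu)$ works, and no $c<L(\mu)/336-r(\mu)^2/4$ works.*

**Proof.** We have $L(\mu\boxplus\omega_c)=L(\mu)$ and $r(\mu\boxplus\omega_c)^2\le(r(\mu)+2\sqrt c)^2\le2r(\mu)^2+8c$. Apply Theorem 3.3. □

**Remarks**

1. Finitely many cumulants can be prescribed with a block profile. Given $\kappa_4>0$ and $\kappa_6,\dots,\kappa_{2N}$, extend the sequence by zeros. In (3.3), replace $\nu_1$ by its Gauss quadrature with $\lfloor N/2\rfloor+1$ nodes. The nodes lie in $[-3b,3b]$, and the first $N$ moments, hence the first $N$ free cumulants, are preserved. Thus the vectors $(\kappa_4,\dots,\kappa_{2N})$ of block profiles form exactly the set $\{0\}\cup\{\kappa_4>0\}$.

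2. For a compactly supported law $\nu$ on $[0,\infty)$, the additive profile $S(x,y)=x+y$ has $\kappa_{2j}(\mu_S)=2\kappa_j(\nu)$. Indeed, the function $\eta$ used in Proposition 3.2 gives $S\eta=x+R_\nu$, so (2.4) holds with $K=2R_\nu$. This identity is akin to the commutator formulas of Nica and Speicher [10], and we do not claim it as new.

3. If $\mu$ is symmetric, compactly supported and freely infinitely divisible, then $\kappa_{2j}(\mu)=\int x^{j-1}d\varrho(x)$ for a finite compactly supported measure $\varrho$ on $[0,\infty)$. Halves of these numbers are the free cumulants of a free regular law, which is supported in $[0,\infty)$; see [2]. By Remark 2, every such $\mu$ is a noise law, with no added semicircle.

## 4. Does the bulk reveal the blocks?

In the random graphs of [5], vertices of classes $a$ and $a'$ are joined with probability $p_{aa'}$. The noise then has the block profile $p_{aa'}(1-p_{aa'})$, so one may hope to see the blocks in the bulk.

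One ambiguity is unavoidable. Call a finite partition of $\Omega$ *equitable* for $S$ if, for every class $\Omega_a$, the function $S1_{\Omega_a}$ is constant on each class. The solution of (2.2) is then constant on the classes. Hence $S$ has the same law as its *quotient*, the block profile obtained by averaging $S$ over the blocks. We say that $S$ is an equitable refinement of this quotient. The ambiguity in the next theorem is of a different kind.

**Theorem 4.1.** *Let $S$ be a profile that is not regular, and suppose that $|S-c|\le c/6000$ for some constant $c>0$. Then $\mu_S$ is the law of a continuum of profiles with pairwise different degree distributions, none of which has a finite equitable partition.*

**Proof.** Proposition 2.4 gives $0<L(\mu_S)\le0.007c$ and $\kappa_2\ge c(1-1/6000)$. So the interval $[10L,\kappa_2/12]$ has positive length. Apply Theorem 3.3(c) for each $b$ in it. The absolutely continuous parts of the degree distributions have the distinct positive masses $\kappa_4/(2b^2)$. A profile with a finite equitable partition has only finitely many degrees. □

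The threshold does not depend on the number of blocks of $S$ or on their sizes.

**Remarks**

1. The ambiguity also occurs for graphs. Let $P$ be an irregular block profile with $|P-c|\le c/7000$. For small $\rho>0$, Theorem 4.1 applies to $P-\rho P^2$, where the square is taken pointwise. Choose the alternative profile $S'$ with $b=\kappa_2/12$. By Theorem 3.3(c) it stays bounded as $\rho\to0$, so $P'=\frac12(1-\sqrt{1-4\rho S'})$ is a kernel of probabilities for small $\rho$. It is not a step function.

   The graphs with edge probabilities $\rho P$ and $P'$, discretized as in Proposition 2.1, have variance profiles $\rho(P-\rho P^2)$ and $\rho S'$. Their mean matrices do not affect the limit law, because they can be approximated in $L^2$ by kernels of finite rank (use Lemmas 3.8 and 3.9 of [12]). Thus the two graphs have the same bulk. We do not assert that their protruding eigenvalues agree.

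2. Weak contrast is not necessary for ambiguity. Let $\nu$ be centred, with finitely many atoms, the smallest being $-m<0$. Take the block profile $c+x+y$ with $c>2m$. For $\varepsilon<1$, the law $\nu^{\boxplus1/\varepsilon}$ exists and is supported in $[-m/\varepsilon,\infty)$, by its description as a free compression [9]. It is not purely atomic [3]. Use it in (3.1) with $q=1$, $H=0$, $\theta_1=2$ and $\gamma=0$. For $\varepsilon\ge\max(1/2,2m/c)$ the kernel is non-negative and has the same law as $c+x+y$.

We next show that most of the profile can be chosen in advance. The added rows will treat all the original rows alike, so they do not act by compensating for differences between the original degrees.

**Theorem 4.2.** *Let $T$ be a profile on $(\Omega_0,\pi_0)$, and let $\mu$ be a symmetric compactly supported law with $\kappa_4(\mu)>\kappa_4(\mu_T)$. There is a constant $C=C(T,\mu)$ such that, for all $0<\varepsilon\le1/C$ and $s\ge C\varepsilon^{-1/2}$, some profile $S$ has the following properties:*

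*(i) its space contains $\Omega_0$ with measure $(1-\varepsilon)\pi_0$, and $S-T$ is constant on $\Omega_0\times\Omega_0$;*

*(ii) for $x\in\Omega_0$ and $y\notin\Omega_0$, the value $S(x,y)$ depends on $y$ only;*

*(iii) $\mu_S=\mu\boxplus\omega_s$.*

*The hypothesis on $\kappa_4$ and the order $\varepsilon^{-1/2}$ are essentially best possible. For any $T$, $\mu$, $\varepsilon$ and $s$, properties (i)–(iii) imply*

$$(1-\varepsilon)^3\kappa_4(\mu_T)\le\kappa_4(\mu)\le\kappa_4(\mu_T)+2\varepsilon\big(r(\mu)+2\sqrt s\big)^4.\tag{4.1}$$

**Proof.** Put $H=(1-\varepsilon)(T-\kappa_2(\mu_T))$. This kernel has mean zero, and by Lemma 2.2 applied to $(1-\varepsilon)T$,

$$K_H(\tau)=\sum_{j\ge2}(1-\varepsilon)^j\kappa_{2j}(\mu_T)\tau^{j-1}.$$

Let $Q(\tau)=\sum_{j\ge2}\kappa_{2j}(\mu)\tau^{j-1}$, and fix $\lambda\in(0,1)$ with $(1-\lambda)\kappa_4(\mu)>\kappa_4(\mu_T)$. Take $q=2$ and $\alpha_1=\alpha_2=\varepsilon/2$, and set

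$$R_1=\frac{\lambda Q}{\varepsilon},\qquad R_2=\frac{(1-\lambda)Q-(1-\varepsilon)K_H}{\varepsilon},\qquad\theta_1=\frac2\lambda,\qquad\theta_2=0.$$

These choices satisfy (3.2).

The linear coefficients of $\varepsilon R_1$ and $\varepsilon R_2$ lie between two positive constants. Their other coefficients satisfy an exponential bound that is uniform in $\varepsilon$. For small $\varepsilon$, Lemma 3.1 therefore shows that $R_1$ and $R_2$ are the $R$-transforms of centred laws on $[-B,B]$, where $B=O(\varepsilon^{-1/2})$.

Choose $\gamma=2B$ and $c=\kappa_2(\mu)+s$ in (3.1). Then $\gamma-x-y\ge0$ on $\Omega_1^2$ and $\Omega_2^2$, so every value of the kernel is at least $c-O(\varepsilon^{-1/2})$. It is non-negative when $C$ is large enough. Properties (i) and (ii) are visible in (3.1), and (iii) follows from Proposition 3.2.

Conversely, (i) and (ii) imply that $d=(1-\varepsilon)d_T+\text{const}$ on $\Omega_0$, where $d_T=T1$. Hence $\operatorname{Var}d\ge(1-\varepsilon)^3\operatorname{Var}d_T$. Comparing $d$ with its mean over $\Omega_0$ gives $\operatorname{Var}d\le\operatorname{Var}d_T+\varepsilon\Delta^2$. By (2.3) and (iii), $\Delta\le(r(\mu)+2\sqrt s)^2$. Now (4.1) follows from Proposition 2.4. □

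The contrast assumption in Theorem 4.1 cannot simply be omitted. We obtain a counterexample by solving the problem exactly for the first three even moments. The *complete bipartite profile* has two classes, of measures $\alpha$ and $1-\alpha$, with a constant positive value between them and zero inside them. It is the profile of the noise in the two-class graph of [5, Proposition 2.2], when $0<p<1$.

**Theorem 4.3.** *Let $m_1>0$. The numbers $m_1,m_2,m_3$ are the second, fourth and sixth moments of a noise law if and only if either $(m_2,m_3)=(2m_1^2,5m_1^3)$, or*

$$m_2>2m_1^2\quad\text{and}\quad m_3\ge\frac{m_2^2}{m_1}+\frac{m_1m_2}2.\tag{4.2}$$

*When $m_2>2m_1^2$, equality holds in the second inequality exactly for the equitable refinements of a complete bipartite profile with $\alpha\ne\frac12$. This quotient is determined by $m_1$ and $m_2$, up to exchanging its classes.*

**Proof.** Formula (2.1) gives

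$$m_1=\mathbb Ed,\qquad m_2=2\mathbb Ed^2,\qquad m_3=3\mathbb E[d\,Sd]+2\mathbb Ed^3.$$

Thus $m_2\ge2m_1^2$, and equality gives a regular profile and the semicircle moments.

Let $\langle\cdot\rangle$ denote expectation under the probability measure $S(x,y)\,d\pi(x)\,d\pi(y)/m_1$. Put $X=d(x)+d(y)$ and $Y=d(x)d(y)$; both are almost surely positive. Then

$$u:=\langle X\rangle=\frac{m_2}{m_1},\qquad\langle X^2\rangle+\langle Y\rangle=\frac{m_3}{m_1},\qquad\Big\langle\frac XY\Big\rangle=\frac{2\pi(d>0)}{m_1}\le\frac2{m_1}.$$

Write $V=\langle X^2\rangle\ge u^2$. The Hölder and Cauchy–Schwarz inequalities give

$$u^3\le\langle\sqrt X\rangle^2\,V\le\langle Y\rangle\Big\langle\frac XY\Big\rangle V\le\frac{2\langle Y\rangle V}{m_1}.$$

Therefore $m_3/m_1\ge V+m_1u^3/(2V)$. Since $u\ge2m_1$, the right-hand side is strictly increasing for $V\ge u^2$. Its value at $V=u^2$ gives (4.2).

Equality forces $X$ to be constant, then $Y$ to be constant, and $\pi(d>0)=1$. Hence almost every pair with $S(x,y)>0$ has the same unordered pair of degrees $\{d_1,d_2\}$. If $m_2>2m_1^2$, these degrees are distinct. The two level sets of $d$ then cover $\Omega$ up to a null set, and $S$ vanishes inside each of them. They form an equitable partition with a complete bipartite quotient.

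Conversely, the complete bipartite profile with value $s$ between the classes has

$$m_1=2s\alpha(1-\alpha),\qquad m_2=sm_1,$$

and gives equality. For each pair with $m_2>2m_1^2$, these equations determine $s$ and $\{\alpha,1-\alpha\}$ uniquely.

It remains to attain all larger values of $m_3$. Move linearly from this bipartite profile to $d(x)d(y)/m_1$; the degree function does not change. Then keep the rank-one form, and let $d$ run through the two-valued distributions with mean $m_1$ and the same variance $v$. Their values are $m_1+t$ and $m_1-v/t$, and we let $t$ increase from its initial value. Both values stay positive, while $\mathbb E(d-m_1)^3=v(t-v/t)\to\infty$. Along this path $m_1$ and $m_2$ are fixed, and $m_3$ varies continuously and tends to infinity. □

## 5. Conclusions and other directions

Once a sufficiently large constant variance may be added, the condition $\kappa_4>0$ is the only restriction on a compactly supported symmetric law other than the semicircle. The amount needed is governed by $L$, in the sense of Theorem 3.3 and Corollary 3.4. So a Wigner-noise can be spectrally much richer than its name suggests. In particular, its bulk cannot certify an irregular block structure of weak contrast, whereas it does certify the two classes of an unbalanced complete bipartite pattern.

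We have not described the set of noise laws exactly. Between the sufficient condition $120L\le\kappa_2$ and the necessary condition $L\le42r^2$ there are further constraints. The first of them is (4.2), which reads

$$\kappa_6\ge\frac{\kappa_4^2}{\kappa_2}-\frac32\,\kappa_2\kappa_4.$$

It would be interesting to know whether some irregular block profile with strictly positive entries is determined by its law, up to equitable refinement. For random graphs one can also ask when the bulk and the protruding eigenvalues together certify a skeleton. That would remove the eigenvector assumption from [5, Theorem 4.3] for those graphs. Our constructions match the bulk only and leave this question open.
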